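\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{Def}{Definition}

\newcommand{\tr}[1]{\operatorname{Tr}\left(#1\right)}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\nb}{\overline{n}}
\newcommand{\rb}{\overline{\rho}}

\title{\LARGE \bf
Fock state feedback with single-photon corrections: \\
a short convergence proof for the ideal model \\
and initial states of finite second moment}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Silveira, Pereira da Silva and Rouchon proved that a Lyapunov feedback using single-photon corrections drives a cavity field almost surely to a prescribed Fock state. Their theorem concerns the model without detection errors or delays. It assumes a positive gain, two irrationality conditions, a tuned measurement phase, and an initial state supported on finitely many photon numbers. We give a short proof of this theorem, based on one algebraic inequality and on the boundedness of the paths of a non-negative martingale. No bound on the support of the state and no analysis of limit sets are needed. With the same feedback and parameters, the proof covers every initial state whose photon number has a finite second moment.
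\end{abstract}

\section{INTRODUCTION}

In the experiment of Zhou \emph{et al.}~\cite{zhou}, a microwave field is held near a photon-number state (Fock state) $\rb=\ket{\nb}\bra{\nb}$ by two-level atoms that cross its cavity one after another. The controller assigns one of three tasks to each atom: to probe the photon number without changing it ($u=0$), to try to emit a photon ($u=+1$), or to try to absorb one ($u=-1$). The atom is then detected, and the density operator $\rho$ of the field is updated according to the result.

Silveira, Pereira da Silva and Rouchon~\cite{SPR} analyzed an ideal version of this loop. Their feedback minimizes the expected next value of $\sum_n (n-\nb)^2p_n-\epsilon\sum_n p_n^2$, where the $p_n=\bra{n}\rho\ket{n}$ are the populations and $\epsilon>0$. The concave term follows the finite-dimensional design of~\cite{amini}. Under the conditions on the parameters recalled in Theorem~\ref{main} below, they obtained almost sure convergence to $\rb$ from every initial state with finite photon-number support \cite[Theorem~2]{SPR}. They later treated detection errors and delays for the same class of initial states~\cite{SPR2}.\footnote{This description of~\cite{SPR2} relies on its abstract. The comparison of proofs made here is with~\cite{SPR}.}

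The proof in~\cite{SPR} works by confining the process to a finite-dimensional set. After a reduction to diagonal states, it tracks the position and width of the support of $\rho$. It then constructs arbitrarily long runs of integers on which the absorption probability stays away from zero, and compares the three controls on such a run to obtain a photon number that is never exceeded. Finally, on the resulting compact set, it identifies the states at which the expected decrease of the Lyapunov function vanishes, and concludes by continuity.

The proof given here dispenses with this confinement and argues on one population at a time. The feedback does at least as well as each of the three constant controls. Comparison with $u=0$ shows that $p_mp_n\to0$ whenever $m\neq n$. For $m\ne\nb$, comparison with the correction that moves $m$ towards $\nb$ gives an inequality that is linear in the populations. Once this inequality is multiplied by $p_m$, its cross terms disappear in the limit, and one is left with $p_m^2\to0$. Large photon numbers are controlled by the Lyapunov function itself. The argument therefore applies wherever that function is finite, and in particular to coherent and thermal states of infinite support.

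Several ingredients are borrowed. For $u=0$, the computation behind Lemma~\ref{drift} is that of \cite[Section~2.2]{amini} and \cite[Appendix~F]{SPR}. The linear term in that lemma and the two elementary facts in Lemma~\ref{nondeg} also occur in~\cite{SPR}. All of these are proved again below. The use of Doob's inequality and an unbounded Lyapunov function to prevent escape to high photon numbers comes from Somaraju, Mirrahimi and Rouchon~\cite{SMR}, who combined it with Prohorov's theorem to obtain approximate stabilization by coherent injections. Products of distinct populations are a familiar tool for non-demolition measurements in open loop; see \cite[Section~3.2]{liang}. The contribution of this paper is the direct passage from these ingredients to closed-loop convergence.

Section~\ref{model} recalls the model and derives the evolution of the populations. Section~\ref{result} states the theorem and the two steps of its proof, which are carried out in Section~\ref{proofsec}. Section~\ref{conclusions} discusses the scope of the argument. Three short computations are placed in the Appendix.

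\section{IDEAL MARKOV MODEL}\label{model}

Let $\mathcal H$ be a complex Hilbert space with orthonormal basis $\ket{n}$, $n\in\NN=\{0,1,\dots\}$. Let $\bN\ket{n}=n\ket{n}$ and $\ba\ket{n}=\sqrt n\,\ket{n-1}$, with $\ba\ket{0}=0$. Write $\DD$ for the set of density operators on $\mathcal H$, and $P_n(\rho)=\bra{n}\rho\ket{n}$. At step $k$, given the state $\rho_k\in\DD$ and the control $u_k=u\in\{-1,0,+1\}$, the outcome $y_k=y\in\{g,e\}$ leads to
\begin{equation}\label{markov}
\rho_{k+1}=\frac{\bM_y(u)\rho_k\bM_y^\dag(u)}{\tr{\bM_y(u)\rho_k\bM_y^\dag(u)}}.
\end{equation}
The probability of this outcome is the denominator of~\eqref{markov}, and outcomes of probability zero are discarded. The operators depend on real parameters $\phi_0,\phi_R,\theta_0$:
\begin{align*}
\bM_g(0)&=\cos\tfrac{\phi_0\bN+\phi_R}{2}, &
\bM_e(0)&=\sin\tfrac{\phi_0\bN+\phi_R}{2},\\
\bM_e(+1)&=\cos\tfrac{\theta_0\sqrt{\bN+1}}{2}, &
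\bM_g(+1)&=\tfrac{\sin(\theta_0\sqrt{\bN}/2)}{\sqrt{\bN}}\,\ba^\dag,\\
\bM_g(-1)&=\cos\tfrac{\theta_0\sqrt{\bN}}{2}, &
\bM_e(-1)&=\ba\,\tfrac{\sin(\theta_0\sqrt{\bN}/2)}{\sqrt{\bN}}.
\end{align*}

The three rows have a common form. In row $u$, the left operator sends $\ket{n}$ to $\cos\beta_n(u)\ket{n}$ and the right one sends $\ket{n}$ to $\sin\beta_n(u)\ket{n+u}$, where
\[
\beta_n(0)=\tfrac{\phi_0n+\phi_R}{2},\;\;
\beta_n(+1)=\tfrac{\theta_0\sqrt{n+1}}{2},\;\;
\beta_n(-1)=\tfrac{\theta_0\sqrt{n}}{2}.
\]
No level $-1$ is ever reached, because $\beta_0(-1)=0$. Put
\[
p_n=P_n(\rho_k),\quad s_n=s_n(u)=\sin^2\beta_n(u),\quad \sigma=\sum_n s_np_n.
\]
The diagonal entries of~\eqref{markov} then read
\begin{equation}\label{pop}
\begin{aligned}
P_{n+u}(\rho_{k+1})&=\frac{s_np_n}{\sigma} &&\text{with probability }\sigma,\\
P_{n}(\rho_{k+1})&=\frac{(1-s_n)p_n}{1-\sigma} &&\text{with probability }1-\sigma.
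\end{aligned}
\end{equation}
In the first case with $u=+1$, level $0$ is left empty. These formulas hold whether or not $\rho_k$ is diagonal.

\begin{Def}\label{problem}
Let $\nb\in\NN$. A feedback $u_k=f(\rho_k)$ \emph{stabilizes $\rb=\ket{\nb}\bra{\nb}$ from $\rho_0$} if, almost surely, $P_{\nb}(\rho_k)\to1$ and $P_n(\rho_k)\to0$ for all $n\neq\nb$.
\end{Def}

This is the notion used in~\cite{SPR}. It implies that $\rho_k\to\rb$ almost surely in trace norm (Appendix~\ref{appnorm}).

\section{STABILIZATION OF FOCK STATES}\label{result}

Consider the states with a finite second moment,
\[
\DD^{(2)}=\Big\{\rho\in\DD ~\Big|~ \sum_n n^2P_n(\rho)<\infty\Big\}.
\]
By~\eqref{pop}, this set is invariant under every control. It contains the set $\DD_*$ treated in~\cite{SPR}, which consists of the states with $\rho\ket{n}=0$ for all large $n$.

Fix $\nb\in\NN$ and $\epsilon>0$, and let $d(n)=(n-\nb)^2$ for every integer $n$. The Lyapunov function and the feedback of~\cite{SPR} are
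\begin{align}
V_\epsilon(\rho)&=\sum_n d(n)P_n(\rho)-\epsilon\sum_nP_n(\rho)^2,\label{lyap}\\
f(\rho)&\in\operatorname*{Argmin}_{u\in\{-1,0,+1\}}\EE{V_\epsilon(\rho_{k+1})\mid\rho_k=\rho,\,u_k=u}.\label{feedback}
\end{align}
Both are well defined on $\DD^{(2)}$, which is exactly the set where $V_\epsilon$ is finite. Ties in~\eqref{feedback} may be broken in any way.

\begin{thm}\label{main}
Let $\nb\in\NN$ and $\epsilon>0$. Suppose that $\phi_0/\pi$ and $(\theta_0/\pi)^2$ are irrational and that $\phi_R=\pi/2-\nb\phi_0$. Then, for the process~\eqref{markov}, the feedback~\eqref{feedback} stabilizes $\rb=\ket{\nb}\bra{\nb}$ from every $\rho_0\in\DD^{(2)}$.
\end{thm}

The case $\rho_0\in\DD_*$ is \cite[Theorem~2]{SPR}. To describe the proof, introduce the expected decrease
\[
Q(\rho,u)=V_\epsilon(\rho)-\EE{V_\epsilon(\rho_{k+1})\mid\rho_k=\rho,\,u_k=u}
\]
and its closed-loop value $Q(\rho)=Q(\rho,f(\rho))=\max_uQ(\rho,u)$. Only the first of the following two steps involves probability.

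\smallskip
\noindent\textbf{First Step.} For almost every realization there is a finite $C$, depending on the realization, such that
\begin{equation}\label{good}
\sup_k\sum_n d(n)P_n(\rho_k)\le C,\qquad \lim_{k\to\infty}Q(\rho_k)=0.
\end{equation}

\noindent\textbf{Second Step.} Every sequence in $\DD^{(2)}$ that satisfies~\eqref{good} has $P_m(\rho_k)\to0$ for all $m\ne\nb$, and $P_{\nb}(\rho_k)\to1$.

\section{PROOF OF THEOREM~\ref{main}}\label{proofsec}

Set
\[
b_n(u)=s_n(u)\,\big[d(n)-d(n+u)\big].
\]
Then $b_n(0)=0$, and $|b_n(u)|\le2|n-\nb|+1\le3|n-\nb|$ for $n\neq\nb$. We use two lemmas, verified in Appendices~\ref{appdrift} and~\ref{appnondeg}.

\begin{lem}\label{drift}
Let $\rho\in\DD^{(2)}$ and $u\in\{-1,0,+1\}$. With $p_n=P_n(\rho)$ and $\sigma=\sum_ns_n(u)p_n$,
\begin{equation}\label{key}
Q(\rho,u)\ge\sum_nb_n(u)p_n+\epsilon\sum_np_n^2\big(s_n(u)-\sigma\big)^2.
\end{equation}
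In particular, $Q(\rho)\ge Q(\rho,0)\ge0$.
\end{lem}

\begin{lem}\label{nondeg}
Under the assumptions of Theorem~\ref{main}:
\begin{itemize}
\item $s_m(0)\neq s_n(0)$ whenever $m\neq n$;
\item $b_m(u)>0$ whenever $m\neq\nb$ and $u=\operatorname{sign}(\nb-m)$.
\end{itemize}
\end{lem}

\medskip
\noindent\textbf{Proof of the First Step:}\\
The random variable
\[
Z_k=V_\epsilon(\rho_k)+\epsilon+\sum_{j<k}Q(\rho_j)
\]
is a function of $y_0,\dots,y_{k-1}$, so it takes finitely many values. By the definition of $Q$, the sequence $(Z_k)$ is a martingale. Since $\sum_nP_n(\rho_k)^2\le1$ and $Q\ge0$,
\[
Z_k\ge\sum_nd(n)P_n(\rho_k)+\sum_{j<k}Q(\rho_j)\ge0.
\]
Doob's maximal inequality (see, e.g., \cite{kushner}) states that a non-negative martingale satisfies $\mathbb P(\sup_kZ_k>\lambda)\le\EE{Z_0}/\lambda$ for all $\lambda>0$. Hence $C=\sup_kZ_k$ is almost surely finite. This gives the bound in~\eqref{good}. It also gives $\sum_jQ(\rho_j)\le C$, so that $Q(\rho_k)\to0$.

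\medskip
\noindent\textbf{Proof of the Second Step:}\\
Write $p_n=P_n(\rho_k)$ and $Q=Q(\rho_k)$; arrows denote limits as $k\to\infty$. The bound in~\eqref{good} gives, for every $k$ and every $R\ge1$,
\begin{equation}\label{tail}
\sum_{|n-\nb|>R}|n-\nb|\,p_n\le\frac CR.
\end{equation}

Take $u=0$ in~\eqref{key}. Then $p_n|s_n(0)-\sigma|\le\sqrt{Q/\epsilon}$ for each $n$. Since populations are at most $1$,
\begin{align*}
|s_m(0)-s_n(0)|\,p_mp_n
&\le p_m|s_m(0)-\sigma|+p_n|s_n(0)-\sigma|\\
&\le2\sqrt{Q/\epsilon}.
\end{align*}
By Lemma~\ref{nondeg}, it follows that
\begin{equation}\label{products}
p_mp_n\to0\qquad\text{for all }m\neq n.
\end{equation}

Next fix $m\neq\nb$ and take $u=\operatorname{sign}(\nb-m)$ in~\eqref{key}. This gives $\sum_nb_np_n\le Q$, where $b_n=b_n(u)$. Multiply by $p_m\le1$, isolate the term $n=m$, and apply~\eqref{tail}. For $R\ge|m-\nb|$ the result is
\[
b_mp_m^2\le Q+\sum_{\substack{|n-\nb|\le R\\ n\neq m}}|b_n|\,p_mp_n+\frac{3C}R.
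\]
Here $Q\to0$, and the finite sum tends to $0$ by~\eqref{products}. Since $R$ is arbitrarily large and $b_m>0$ by Lemma~\ref{nondeg}, we obtain $p_m\to0$.

Finally, \eqref{tail} also gives
\[
0\le1-p_{\nb}\le\sum_{0<|m-\nb|\le R}p_m+\frac CR.
\]
Letting $k\to\infty$ and then $R\to\infty$ yields $p_{\nb}\to1$. Theorem~\ref{main} is proved. \hfill$\blacksquare$

\section{CONCLUDING REMARKS}\label{conclusions}

The convergence theorem of~\cite{SPR} follows from inequality~\eqref{key}, used for the probing control and for the correction pointing towards the goal. The assumptions on $\phi_0$, $\phi_R$ and $\theta_0$ enter only through Lemma~\ref{nondeg}, so they can be replaced by the two conclusions of that lemma.

For $\rho_0\in\DD_*$, the longer argument of~\cite{SPR} also produces a deterministic bound on the photon numbers that the closed loop can populate. That bound is not part of the convergence theorem, and it is neither used nor recovered here. The present proof gives no rate of convergence. It does not address the gain $\epsilon=0$ used in~\cite{zhou}, nor the detection errors and delays considered in~\cite{SPR2}.

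\appendix

\subsection{Proof of Lemma~\ref{drift}}\label{appdrift}

Write $s_n=s_n(u)$. By~\eqref{pop}, the expected next value of $\sum_nd(n)p_n$ is
\[
\sum_n\big[s_nd(n+u)+(1-s_n)d(n)\big]p_n,
\]
so this part of $V_\epsilon$ contributes $\sum_nb_n(u)p_n$ to $Q(\rho,u)$. These series converge absolutely because $\rho\in\DD^{(2)}$.

If $0<\sigma<1$, then by~\eqref{pop} the expected increase of $\sum_np_n^2$ is
\[
\sum_np_n^2\left[\frac{s_n^2}{\sigma}+\frac{(1-s_n)^2}{1-\sigma}-1\right]
=\sum_np_n^2\,\frac{(s_n-\sigma)^2}{\sigma(1-\sigma)},
\]
and~\eqref{key} follows from $\sigma(1-\sigma)\le1$. If $\sigma\in\{0,1\}$, then $s_n=\sigma$ whenever $p_n>0$. The populations are then unchanged or merely shifted, so $\sum_np_n^2$ keeps its value, and both sides of~\eqref{key} equal $\sum_nb_n(u)p_n$.

\subsection{Proof of Lemma~\ref{nondeg}}\label{appnondeg}

The choice of $\phi_R$ gives $2s_n(0)=1+\sin\big((n-\nb)\phi_0\big)$. Hence $s_m(0)=s_n(0)$ requires $(m-n)\phi_0/\pi$ to be an even integer or $(m+n-2\nb)\phi_0/\pi$ to be an odd integer. As $\phi_0/\pi$ is irrational, the first alternative forces $m=n$ and the second is impossible.

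For $m\neq\nb$ and $u=\operatorname{sign}(\nb-m)$, put $j=\max\{m,m+u\}\ge1$. Then
\[
b_m(u)=\big(2|m-\nb|-1\big)\sin^2\big(\theta_0\sqrt j/2\big).
\]
The first factor is positive. If the second vanished, $(\theta_0/\pi)^2$ would equal $4\ell^2/j$ for an integer $\ell$, contrary to its irrationality.

\subsection{Convergence in trace norm}\label{appnorm}

The comment after Definition~\ref{problem} follows from the standard inequality
\[
\|\rho-\rb\|_1\le2\sqrt{1-P_{\nb}(\rho)},\qquad\rho\in\DD.
\]
For a pure state $\rho=\ket{\psi}\bra{\psi}\ne\rb$ this is an equality, since $\rho-\rb$ has rank two, with nonzero eigenvalues $\pm\sqrt{1-|\langle\nb|\psi\rangle|^2}$. For a general $\rho$, apply the triangle inequality to its spectral decomposition and use the concavity of the square root.

\begin{thebibliography}{9}

\bibitem{amini}
H.~Amini, R.~A. Somaraju, I.~Dotsenko, C.~Sayrin, M.~Mirrahimi, and P.~Rouchon.
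\newblock Feedback stabilization of discrete-time quantum systems subject to non-demolition measurements with imperfections and delays.
\newblock {\em Automatica}, 49(9):2683--2692, 2013. arXiv:1201.1387.

\bibitem{kushner}
H.~J. Kushner.
\newblock {\em Introduction to Stochastic Control}.
\newblock Holt, Rinehart and Winston, 1971.

\bibitem{liang}
W.~Liang, J.~Zhang, G.~Guo, and D.~Dong.
\newblock Measurement-based feedback of open quantum systems: a control-theoretic review and tutorial.
\newblock arXiv:2609.06111, 2026.

\bibitem{SPR}
H.~B. Silveira, P.~S. Pereira~da~Silva, and P.~Rouchon.
\newblock Stabilization of photon-number states via single-photon corrections: a first convergence analysis under an ideal set-up.
\newblock arXiv:1503.06933, 2015.

\bibitem{SPR2}
H.~B. Silveira, P.~S. Pereira~da~Silva, and P.~Rouchon.
\newblock Stabilization of photon-number states via single-photon corrections: a convergence analysis under imperfect measurements and feedback delays.
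\newblock {\em European Journal of Control}, 39:106--117, 2018.

\bibitem{SMR}
R.~Somaraju, M.~Mirrahimi, and P.~Rouchon.
\newblock Approximate stabilization of an infinite dimensional quantum stochastic system.
\newblock arXiv:1103.1724, 2011.

\bibitem{zhou}
X.~Zhou, I.~Dotsenko, B.~Peaudecerf, T.~Rybarczyk, C.~Sayrin, S.~Gleyzes, J.-M. Raimond, M.~Brune, and S.~Haroche.
\newblock Field locked to a {F}ock state by quantum feedback with single photon corrections.
\newblock {\em Physical Review Letters}, 108:243602, 2012.

\end{thebibliography}

\end{document}
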